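# A Dichotomy for Finite Satisfiability of the Basic Bundled Fragments of First-Order Modal Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

Bundled fragments of First-order Modal Logic (FOML) allow a quantifier only next to a modality. Three of them can force infinite domains and yet escape the known undecidability proofs: $\exists\Box+\Box\exists$ over increasing domains, and $\Box\exists$ and $\exists\Box+\Box\exists$ over constant domains. We prove that *finite* satisfiability is decidable, and Tower-complete, for all three. This yields a dichotomy for finite satisfiability of all combinations of the four basic bundles, over arbitrary frames and without equality, constants or function symbols.

The result follows from two theorems that do not mention modalities. First, finite satisfiability is decidable for the equality-free logic of unary predicates and unary functions in which existential quantifiers over both are freely interleaved with first-order quantifiers. Second, for every monadic second-order (MSO) formula $\varphi(U)$, the property "the binary tree is a finite union of sets satisfying $\varphi$" is effectively MSO-definable over regular trees.

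## 1 Introduction

First-order Modal Logic (FOML) can describe what is known, obligatory or possible about individuals. For instance, $\exists y\,\Box\,\mathtt{supervises}(y,x)$ says that *"the agent knows who supervises $x$"*. This power is costly: satisfiability is undecidable already with unary predicates (Kripke 1962). For a long time the main remedy was the monodic restriction, which permits one free variable under a modality (Wolter and Zakharyaschev 2001).

*Bundled fragments* (Wang 2017; Padmanabha, Ramanujam, and Wang 2018) leave variables and arities unrestricted, and instead tie every quantifier to a modality. The basic bundles are $\forall\Box$, $\exists\Box$, $\Box\forall$ and $\Box\exists$. Liu et al. (2023) showed that almost every combination of them either has the finite model property or is undecidable. The exceptions are $\exists\Box+\Box\exists$ over increasing domains, and $\Box\exists$ and $\exists\Box+\Box\exists$ over constant domains. Joshi and Padmanabha (2025) address satisfiability for the first of these with a tableau procedure.

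When the finite model property fails, a second question arises. The employees, citizens or objects that a knowledge base describes are usually finite in number, and a specification with only infinite models is then as bad as an inconsistent one. Can we decide whether a formula has a *finite* model?

To see the difficulty, consider $\Diamond\forall x(\exists y\Box\alpha\land\Diamond\forall y\,\beta)$. The first conjunct generates an infinite tree of witnesses. The second picks a world for each $x$, and with it arbitrary subsets of the domain. Such sets can forbid cycles of unbounded length, and the construction can be nested. A finite model must fold the tree and so create cycles. Nodes that are folded together must then be served by a single choice of sets.

| Domains | Set $B$ of bundles | Finite satisfiability |
|---|---|---|
| Increasing | $B\subseteq\{\forall\Box,\exists\Box\}$ or $\exists\Box\notin B$ | Decidable by finite model property (Liu et al. 2023) |
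| Increasing | $B=\{\exists\Box,\Box\exists\}$ | **Decidable, Tower-complete** |
| Increasing | all other $B$ | Undecidable |
| Constant | $B\subseteq\{\exists\Box\}$ | Decidable by finite model property (Liu et al. 2023) |
| Constant | $B=\{\Box\exists\}$ or $B=\{\exists\Box,\Box\exists\}$ | **Decidable, Tower-complete** |
| Constant | all other $B$ | Undecidable |

*Figure 1: The dichotomy, over arbitrary frames and without equality, constants or function symbols.*

**Our contribution.** We prove the classification in Figure 1 (Theorem 21). Decidability in the highlighted rows holds for a larger fragment, in which existential quantifiers need not be bundled at all (Corollary 9). It rests on two general results.

1. Finite satisfiability is decidable for the equality-free logic of unary predicates and unary functions with the quantifiers $\forall x,\exists x,\exists X,\exists f$ in any order, and negation only on atoms (Theorem 8).
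2. Over regular trees, being a finite union of sets with a given MSO property is effectively MSO-definable (Theorem 10). No bound on the number of sets is given in advance.

For the second result we study a game with one token for each set. The Graham–Rothschild theorem shows that a player who can defeat every number of tokens has one finite strategy that defeats them all.

The idea of deciding finite satisfiability through a property that is MSO-definable only on regular trees is due to Bojańczyk (2002; 2004). Games with an unspecified number of tokens were studied by Bertrand et al. (2019) and Hazard and Kuperberg (2023). There the tokens must synchronize, or one of them must accept; here all of them must satisfy a parity condition. The closest finite-model result we know is that of Gutiérrez-Basulto et al. (2022) on one-way path queries over $\mathcal{ALC}$, which also orders automaton states by first appearance. Bednarczyk and Swoboda (2026) give partial results on forced and forbidden cycles in finite models of PDL with loops. Neither setting has set quantifiers alternating with element quantifiers.

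**Organization of the paper.** Section 2 fixes definitions and states the results that we cite. Section 3 introduces the second-order logic, and Section 4 translates modal formulas into it by a symbolic tableau. Section 5 proves the theorem on finite unions, and Section 6 derives decidability. Section 7 proves the lower bounds, and Section 8 concludes.

## 2 Preliminary

FOML formulas are built from atoms $P(x_1,\dots,x_n)$ using Boolean connectives, quantifiers, $\Box$ and $\Diamond$. There is no equality and there are no constants or function symbols. We write $[n]=\{1,\dots,n\}$.

**Definition 1 (FOML structure).** An *increasing domain model* is a tuple $\mathcal M=(\mathcal W,\mathcal D,\delta,\to,\rho)$. Here $\mathcal W$ and $\mathcal D$ are non-empty countable sets, and $\to$ is any binary relation on $\mathcal W$. Each world $w$ has a non-empty *local domain* $\delta(w)\subseteq\mathcal D$, and $w\to v$ implies $\delta(w)\subseteq\delta(v)$. The valuation $\rho(w,P)$ is a relation on $\delta(w)$. It is a *constant domain model* if $\delta(w)=\mathcal D$ for all $w$, and it is *finite* if $\mathcal W$ and $\mathcal D$ are finite.

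At a world $w$, quantifiers range over $\delta(w)$ and modalities range over the successors of $w$. A formula is *finitely satisfiable* if it holds at some world $w$ of a finite model, under an assignment into $\delta(w)$.

The class Tower consists of the problems solvable in time bounded by a tower of exponentials of elementary height. Hardness is under elementary reductions (Schmitz 2016).

### 2.1 Bundled fragments

**Definition 2.** For $B\subseteq\{\forall\Box,\exists\Box,\Box\forall,\Box\exists\}$, the *bundled fragment* $B$ is the closure of the atoms under $\neg$, $\land$, $\Box$ and those of the operators $\forall x\Box$, $\exists x\Box$, $\Box\forall x$, $\Box\exists x$ that are listed in $B$.

### 2.2 Trees, games and Ramsey theory

A *tree* is a map $T:\{0,1\}^*\to\Sigma$ with $\Sigma$ finite. It is *regular* if there is a finite graph $(V,v_0,\cdot,\lambda)$, with edges $v\mapsto v\cdot0$ and $v\mapsto v\cdot1$, such that $T(w)=\lambda(v_0\cdot w)$. A set of nodes is regular if its characteristic tree is. A sequence of priorities satisfies the *parity condition* if the largest priority occurring infinitely often is even. A surjection $r:[n]\to[k]$ is *rigid* if $\min r^{-1}(1)<\dots<\min r^{-1}(k)$.

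**Theorem 3 (Known results).**

- (a) (Rabin 1969; see Thomas 1997.) MSO sentences and nondeterministic parity automata effectively define the same sets of trees, and emptiness of such automata is decidable in elementary time. The translation into automata is elementary when the number of quantifier alternations is fixed.
- (b) (Rabin, Büchi; see Thomas 1997.) If a regular tree satisfies an MSO sentence $\exists U_1\dots\exists U_n\,\varphi$, then regular witnesses exist. Every non-empty MSO-definable set of $\omega$-words contains an ultimately periodic word.
- (c) (See Zielonka 1998.) Suppose that, in a game on a finite graph, one player's objective is a Rabin condition, such as a finite disjunction of parity conditions. Then either that player has a positional winning strategy, or the opponent has a winning strategy.
- (d) (Graham and Rothschild 1971.) For all $m,c$ there is $n$ with the following property. If the rigid surjections $[n]\to[k]$, for $k\le m$, are coloured with $c$ colours, then there is a rigid $s:[n]\to[m]$ such that, for rigid $r:[m]\to[k]$, the colour of $r\circ s$ depends only on $k$.

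Part (d) is usually stated for a single $k$. The form above follows by applying it once for each $k\le m$, since rigid surjections are closed under composition.

## 3 The $\exists\Box+\Box\exists$ fragment and second-order logic

In negation normal form, $\exists\Box+\Box\exists$ uses universal quantifiers only in the bundles $\forall x\Diamond$ and $\Diamond\forall y$. This is the only restriction we need.

**Definition 4.** The *diamond-bundled fragment* $\mathsf{DB}$ is given by
$$\alpha::=P(\bar x)\mid\neg P(\bar x)\mid\alpha\land\alpha\mid\alpha\lor\alpha\mid\exists x\,\alpha\mid\Box\alpha\mid\forall\bar x\,\Diamond\,\forall y\,\alpha .$$

The tuple $\bar x$ may be empty and $\forall y$ may be vacuous. Hence $\mathsf{DB}$ contains $\exists\Box+\Box\exists$ up to negation normal form.

We will treat a witness as a unary function, and the choice of a world as a choice of sets and functions.

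**Definition 5.** The *closed unary logic* $\mathsf{CU}$ has set variables $X$, unary function variables $f$, terms $t::=x\mid f(t)$, and formulas
$$\varphi::=\top\mid\bot\mid X(t)\mid\neg X(t)\mid\varphi\land\varphi\mid\varphi\lor\varphi\mid\forall x\,\varphi\mid\exists x\,\varphi\mid\exists X\varphi\mid\exists f\,\varphi .$$
A *structure* is a non-empty set with an interpretation of the free variables.

The first-order part of $\mathsf{CU}$ is the Löb–Gurevich class, which has the finite model property (Börger, Grädel, and Gurevich 2001). The interleaving of quantifiers is that of closed monadic NP (Ajtai, Fagin, and Stockmeyer 2000).

We use $G\to\varphi$ as an abbreviation when $G$ is quantifier-free. Equality is absent, but $t\ne t'$ can be written as $\exists X(X(t)\land\neg X(t'))$.

A *projection* $h:\mathfrak B\to\mathfrak A$ is a surjection such that, for all free variables, $h(x^{\mathfrak B})=x^{\mathfrak A}$, $X^{\mathfrak B}=h^{-1}(X^{\mathfrak A})$ and $h\circ f^{\mathfrak B}=f^{\mathfrak A}\circ h$.

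**Lemma 6.** *If $h:\mathfrak B\to\mathfrak A$ is a projection, $\varphi\in\mathsf{CU}$ and $\mathfrak A\models\varphi$, then $\mathfrak B\models\varphi$.*

*Proof.* By induction on $\varphi$. Literals, connectives and $\forall x$ are immediate. A witness element is lifted to any preimage, and a witness set to its full preimage. A witness function $f$ is lifted to any $f'$ with $h\circ f'=f\circ h$, which exists because $h$ is onto. ∎

## 4 Tableau rules for $\mathsf{DB}$

Fix $\theta\in\mathsf{DB}$. We may assume that no variable is bound twice in $\theta$ and, by prefixing existential quantifiers, that $\theta$ is a sentence. Let $z$ be a new variable. Our tableau is symbolic: a node describes what one world must satisfy for all elements at once, and the rules produce a $\mathsf{CU}$ formula.

A *task* is a pair $(G,\beta)$. The *guard* $G$ is a conjunction of $\mathsf{CU}$ literals, and $\beta$ is a subformula of $\theta$ with terms substituted for its free variables. The task asks that $\beta$ hold for every value of $z$ satisfying $G$.

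Let $\Gamma$ be a finite set of tasks, and let $E$ be a set variable that stands for the local domain. The formula $[\Gamma]_E$ is defined by the first applicable rule below, where $X,f,E',u,z'$ are fresh.

**($\land$-rule)** $\ [\Gamma,(G,\beta\land\gamma)]_E:=[\Gamma,(G,\beta),(G,\gamma)]_E$.

**($\lor$-rule)** $\ [\Gamma,(G,\beta\lor\gamma)]_E:=\exists X\,[\Gamma,(G\land X(z),\beta),(G\land\neg X(z),\gamma)]_E$.

**($\exists$-rule)** $\ [\Gamma,(G,\exists x\beta)]_E:=\exists f\big(\forall z\,E(f(z))\land[\Gamma,(G,\beta[f(z)/x])]_E\big)$.

**($\Diamond$-rule)** Otherwise let $\Gamma^\Box=\{(G,\gamma)\mid(G,\Box\gamma)\in\Gamma\}$. Then $[\Gamma]_E$ is the conjunction of the following formulas. For all tasks $(G,P(\bar t))$ and $(G',\neg P(\bar s))$ in $\Gamma$, we take
$$\forall z\forall z'\Big(G\land G'[z'/z]\to\bigvee\nolimits_i t_i\ne s_i[z'/z]\Big).\tag{1}$$
For every task $(G,\forall\bar x\Diamond\forall y\beta)$ in $\Gamma$, we take
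$$\forall u\forall\bar x\Big(G[u/z]\land\bigwedge\nolimits_iE(x_i)\to\exists E'\big(E\subseteq E'\land[\Gamma^\Box,(E'(z),\beta[u/z][z/y])]_{E'}\big)\Big).\tag{2}$$

In (2) the old value of $z$ becomes a parameter $u$, which frees $z$ to play the role of $y$. This is why unary functions suffice. Every recursive call removes an operator, so the definition terminates, with a formula of size at most exponential in a polynomial of $|\theta|$.

Let $\mathfrak A$ be a structure with countable universe $\mathcal D$ that interprets $E$ and the free variables of $\Gamma$ other than $z$. Call $\mathfrak A$ *suitable* if $E\neq\emptyset$ and, for every task $(G,\beta)$ and every value of $z$ satisfying $G$, the terms substituted in $\beta$ take values in $E$. A pair $(\mathcal M,w)$ *fulfils* $\Gamma$ if $\mathcal M$ is an increasing domain model with domain $\mathcal D$, $\delta(w)=E$, and $\mathcal M,w\models\beta$ for every task $(G,\beta)$ and every value of $z$ satisfying $G$.

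**Lemma 7.** *Let $\mathfrak A$ be suitable. Then $\mathfrak A\models[\Gamma]_E$ iff some $(\mathcal M,w)$ fulfils $\Gamma$. If $\mathcal D$ is finite, then $\mathcal M$ can be chosen finite.*

*Proof.* We follow the recursion, noting that each rule preserves suitability.

For the first three rules, a pair that fulfils the new tasks also fulfils the old ones. Conversely, suppose $(\mathcal M,w)$ fulfils the old tasks. In the $\lor$-rule, let $X$ be the set of values of $z$ that satisfy $G$ and make $\beta$ true. In the $\exists$-rule, let $f$ pick a witness where $G$ holds, and any element of $E$ elsewhere.

For the $\Diamond$-rule, suppose first that $(\mathcal M,w)$ fulfils $\Gamma$. Then (1) holds, because no tuple satisfies both $P$ and $\neg P$. Given $u,\bar x$ satisfying the premise of (2), take a successor $v$ of $w$ satisfying $\forall y\,\beta[u/z]$, and put $E'=\delta(v)$. Then $(\mathcal M,v)$ fulfils the new tasks, so (2) holds by induction.

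Conversely, suppose $\mathfrak A\models[\Gamma]_E$. For each formula (2) and each $u,\bar x$ satisfying its premise, induction gives a model with a distinguished world. Take the union of these models, with disjoint sets of worlds. Add a world $w$ with $\delta(w)=E$ whose successors are the distinguished worlds. Let $\rho(w,P)$ consist of the tuples demanded by the tasks $(G,P(\bar t))$.

The negative literals hold by (1). The box tasks hold because every successor fulfils $\Gamma^\Box$, and the diamond tasks hold by construction. If $\mathcal D$ is finite, we have joined finitely many finite models. ∎

We can now state the main decidability result.

**Theorem 8.** *Whether a $\mathsf{CU}$ sentence has a finite model is decidable, and is in Tower.*

**Corollary 9.** *Finite satisfiability of $\mathsf{DB}$ is decidable, and is in Tower, both over increasing and over constant domain models.*

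*Proof.* By Lemma 7, for increasing domains it suffices to test the sentence $\exists E(\exists x\,E(x)\land[(\top,\theta)]_E)$. For constant domains, replace $\exists x\,E(x)$ by $\forall x\,E(x)$. Indeed, if $\delta(w)=\mathcal D$, then every world reachable from $w$ has local domain $\mathcal D$. ∎

The next two sections prove Theorem 8.

## 5 Finite covers of regular trees

Let $\mathcal A$ be a parity tree automaton over $\Sigma\times\{0,1\}$, where the second component encodes a set of nodes. A tree $T$ is *coverable* if $\{0,1\}^*=U_1\cup\dots\cup U_n$ for some $n$ and some sets $U_j$ such that $\mathcal A$ accepts every $(T,U_j)$.

**Theorem 10.** *From $\mathcal A$ one can compute, in elementary time, a parity automaton that accepts a regular tree iff that tree is coverable.*

Let $\mathcal A$ have states $Q$, initial state $q_0$ and transitions $\Delta$, with priorities on states. A transition $\tau=(q,a,b,q^0,q^1)$ has source $\mathrm{src}(\tau)=q$ and targets $\mathrm{tgt}_d(\tau)=q^d$. It *reads* $a$, and it is *marked* if $b=1$. By adding a rejecting sink, we ensure that every triple $(q,a,b)$ has a transition.

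For a word $u$, let $\mathrm{red}(u)$ be obtained by keeping only the first occurrence of each letter. For instance, $\mathrm{red}(babca)=bac$. Note that $\mathrm{red}(h(u))=\mathrm{red}(h(\mathrm{red}(u)))$ for every letter-to-letter map $h$. Let $\Lambda$ be the finite set of *lists*, that is, non-empty words over $\Delta$ without repetition.

### 5.1 One strategy for all numbers of tokens

Let $T$ be regular, given by $(V,v_0,\cdot,\lambda)$. The game $\mathcal G_n$ between Builder and Spoiler starts at $(v_0,q_0,\dots,q_0)\in V\times Q^n$. A round from $(v,\bar q)$ has two steps.

1. Builder picks $\bar\tau\in\Delta^n$ with $\mathrm{src}(\bar\tau)=\bar q$. All these transitions must read $\lambda(v)$, and at least one must be marked.
2. At the position $(v,\bar\tau)$, Spoiler picks $d\in\{0,1\}$. Play continues from $(v\cdot d,\mathrm{tgt}_d(\bar\tau))$.

Builder wins if all $n$ sequences of states satisfy the parity condition. A winning strategy for Builder describes $n$ accepting runs that together mark every node. So if $T$ is not coverable, Builder wins no $\mathcal G_n$.

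**Lemma 11.** *If $T$ is not coverable, there is a map $F:V\times\Lambda\to\{0,1\}$ such that, for every $m$, Spoiler wins $\mathcal G_m$ by playing $F(v,\mathrm{red}(\bar\tau))$ at $(v,\bar\tau)$.*

*Proof.* First fix $m$. Let $c$ be the number of maps $V\times\Lambda\to\{0,1\}$, and take $n$ from Theorem 3(d). Spoiler's objective in $\mathcal G_n$ is a disjunction of $n$ parity conditions. By Theorem 3(c) he has a positional winning strategy, which we extend arbitrarily to a map $\sigma:V\times\Delta^n\to\{0,1\}$.

View a word of length $k$ as a map on $[k]$. Colour each rigid $r:[n]\to[k]$ by the map that sends $(v,\ell)$ to $\sigma(v,\ell\circ r)$ if $|\ell|=k$, and to $0$ otherwise. Let $s:[n]\to[m]$ be given by Theorem 3(d). For $|\ell|\le m$, the value
$$F_m(v,\ell):=\sigma(v,\ell\circ r\circ s)$$
is then the same for all rigid $r:[m]\to[|\ell|]$. On longer lists let $F_m$ be $0$.

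Every $\bar\tau\in\Delta^m$ equals $\mathrm{red}(\bar\tau)\circ r$ for a rigid $r$. Hence
$$F_m(v,\mathrm{red}(\bar\tau))=\sigma(v,\bar\tau\circ s).$$
Take a play of $\mathcal G_m$ that follows $F_m$, and compose all its tuples with $s$. Since $s$ is onto, we get a legal play of $\mathcal G_n$, and it follows $\sigma$. Some coordinate of this play violates the parity condition, and that coordinate is a copy of one in the original play. Thus $F_m$ wins $\mathcal G_m$.

The map $F_m$ also wins $\mathcal G_{m'}$ for $m'\le m$, because repeating the last coordinate does not change $\mathrm{red}$. Finally, there are only $c$ maps, so some $F$ equals $F_m$ for infinitely many $m$. ∎

### 5.2 Recognizing the plays that Builder wins

Such a strategy sees only a sequence of lists. We need to recognize the sequences that come from finitely many accepting runs.

**Definition 12.** A *trace* is an $\omega$-word $(\ell_0,d_0)(\ell_1,d_1)\cdots$ over $\Lambda\times\{0,1\}$ such that
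$$\mathrm{red}(\mathrm{src}(\ell_0))=q_0\quad\text{and}\quad\mathrm{red}(\mathrm{tgt}_{d_i}(\ell_i))=\mathrm{red}(\mathrm{src}(\ell_{i+1}))\ \text{ for all } i.$$

- A *thread from $i_0$* is a sequence $(\pi(i))_{i\ge i_0}$ such that $\pi(i)$ occurs in $\ell_i$, $\mathrm{tgt}_{d_i}(\pi(i))=\mathrm{src}(\pi(i+1))$, and the sources satisfy the parity condition. Its *rank* at $i$ is the position of $\pi(i)$ in $\ell_i$, counted from $1$.
- Threads $\pi_1,\dots,\pi_n$ *realize* the trace from $i_0$ if $\mathrm{red}(\pi_1(i)\cdots\pi_n(i))=\ell_i$ for all $i\ge i_0$.
- A *barrier* is a map $k$ with $0\le k(i)\le|\ell_i|$ for all $i$ that satisfies two conditions. First, $k(i)<|\ell_i|$ infinitely often. Second, no thread, from any starting time, has rank at most $k(i)+1$ always and rank exactly $k(i)+1$ infinitely often.

Unlike realizability, the existence of a barrier involves only labellings from fixed finite sets. It is therefore expressible in MSO.

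**Lemma 13.** *(a) A trace that is realizable from $0$ has no barrier. (b) An ultimately periodic trace with no barrier is realizable from $0$.*

*Proof.* (a) Suppose that $\pi_1,\dots,\pi_n$ realize the trace and $k$ is a barrier. Since $k(i)<|\ell_i|$ infinitely often, some $\pi_j$ has rank above $k(i)$ infinitely often. Take the least such $j$. From some time on, $\pi_1,\dots,\pi_{j-1}$ have rank at most $k(i)$. As $\mathrm{red}(\pi_1(i)\cdots\pi_j(i))$ is a prefix of $\ell_i$, the rank of $\pi_j$ is then at most $k(i)+1$. So a tail of $\pi_j$ contradicts the definition of a barrier.

(b) Let the trace have period $p$ from time $i_0$ on.

*The periodic part.* Consider maps $k$ that vanish before $i_0$ and have period $p$ from $i_0$ on. Call $k$ *attained* if there are threads $\pi_1,\dots,\pi_n$ from $i_0$, with $n\geq0$, such that for all $i\ge i_0$ the word $\mathrm{red}(\pi_1(i)\cdots\pi_n(i))$ is the prefix of $\ell_i$ of length $k(i)$. The zero map is attained, and finitely many maps are attained. Choose a pointwise maximal one, $k$.

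Suppose $k(i)<|\ell_i|$ for some $i\ge i_0$, and hence for infinitely many $i$. Since $k$ is not a barrier, some thread $\pi$ has rank at most $k(i)+1$ always, with equality infinitely often. By the pigeonhole principle we can choose times $a<b$ in its domain, with $a\ge i_0$, such that:

- $p$ divides $b-a$, and $\pi(a)=\pi(b)$;
- $\pi$ has rank $k(a)+1$ at $a$;
- the largest priority of $\pi$ on $[a,b)$ is the largest that it sees infinitely often, and so is even.

For $i\ge i_0$ put $\pi'(i)=\pi\big(a+((i-a)\bmod(b-a))\big)$. This is a thread from $i_0$ of rank at most $k(i)+1$. The same is true of its shifts $i\mapsto\pi'(i+jp)$, for $0\le j<(b-a)/p$.

Append all these shifts to $\pi_1,\dots,\pi_n$. The set of transitions that they use at time $i$ has period $p$. It lies among the first $k(i)+1$ letters of $\ell_i$, and at time $a$ it contains letter number $k(a)+1$. So a larger map is attained, which is a contradiction. Hence the trace is realizable from $i_0$.

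*The prefix.* Suppose $\pi_1,\dots,\pi_n$ realize the trace from $i+1$. We realize it from $i$. Write $\ell_i=\tau_1\cdots\tau_m$ and put
$$u=\mathrm{tgt}_{d_i}(\ell_i),\qquad u'=\mathrm{src}(\pi_1(i+1)\cdots\pi_n(i+1)).$$
The definition of a trace gives $\mathrm{red}(u)=\mathrm{red}(u')$.

We build a sequence of pairs $(a,b)$ with $u_a=u'_b$, whose first components reduce to $1\,2\cdots m$ and whose second components reduce to $1\,2\cdots n$. Suppose that so far they reduce to $1\cdots a$ and $1\cdots b$, starting with $a=b=0$. Then $S:=\{u_1,\dots,u_a\}=\{u'_1,\dots,u'_b\}$. While $(a,b)\ne(m,n)$, proceed as follows.

- If $a<m$ and $u_{a+1}\in S$, append $(a+1,b')$ for some $b'\le b$ with $u'_{b'}=u_{a+1}$.
- Otherwise, if $b<n$ and $u'_{b+1}\in S$, act symmetrically.
- Otherwise one word continues with a letter outside $S$. The two words contain the same letters, so the other also continues, again with a letter outside $S$. Both letters are letter number $|S|+1$ of $\mathrm{red}(u)=\mathrm{red}(u')$. Append $(a+1,b+1)$.

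For each pair $(a,b)$, in order, take the thread consisting of $\tau_a$ followed by $\pi_b$. These threads realize the trace from $i$. After $i_0$ such steps we reach time $0$. ∎

*Proof of Theorem 10.* Let $F$ label each node $w$ of $T$ by a map $F_w:\Lambda\to\{0,1\}$. For a trace, put $w_i=d_0\cdots d_{i-1}$. The trace *obeys* $F$ if, for every $i$, all transitions of $\ell_i$ read $T(w_i)$, at least one is marked, and $d_i=F_{w_i}(\ell_i)$. Let $\chi$ be the statement

> there is a labelling $F$ such that every trace obeying $F$ has a barrier.

A trace is a branch with a labelling from a finite set, and threads and barriers are further such labellings. So $\chi$ is an MSO sentence of elementary length, with a number of quantifier alternations independent of $\mathcal A$. By Theorem 3(a), it remains to show that a regular tree $T$ satisfies $\chi$ iff it is not coverable.

Suppose $T$ is covered by $U_1,\dots,U_n$, with accepting runs $R_j:\{0,1\}^*\to\Delta$. Given any $F$, define inductively $\ell_i=\mathrm{red}(R_1(w_i)\cdots R_n(w_i))$ and $d_i=F_{w_i}(\ell_i)$. This trace obeys $F$ and is realizable from $0$. By Lemma 13(a) it has no barrier, so $\chi$ fails.

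Suppose $T$ is not coverable. Take $F$ from Lemma 11, and put $F_w(\ell)=F(v_0\cdot w,\ell)$. Since $V$ is finite, the traces that obey $F$ and have no barrier form an MSO-definable set of $\omega$-words. If this set is non-empty, it contains an ultimately periodic trace. By Lemma 13(b), some threads $\pi_1,\dots,\pi_n$ realize that trace from $0$. They form a play of $\mathcal G_n$ that follows $F$ and is won by Builder, contradicting Lemma 11. So the set is empty, and $\chi$ holds. ∎

## 6 Decidability

We first replace all function quantifiers by two fixed functions $g$ and $e$. Define
$$N_M(t,t'):=\exists Z\big(Z(t)\land\neg Z(t')\land\forall y(\neg Z(y)\lor M(y)\lor Z(e(y)))\big).$$
This says that $t'$ does not occur in the sequence $t,e(t),e^2(t),\dots$, cut off after its first element in $M$ if there is one. Hence
$$\mathrm{Tot}(M):=\forall x\big(M(x)\lor N_M(e(x),x)\big)$$
says that every $e$-cycle meets $M$. In a finite structure, this means that $M$ is *total*: every sequence $b,e(b),e^2(b),\dots$ meets $M$. A total set $M$ codes a function $\widehat M$, which maps $b$ to the first element of $M$ in $g(b),e(g(b)),e^2(g(b)),\dots$.

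**Lemma 14.** *From a $\mathsf{CU}$ sentence $\Phi$ one can compute in polynomial time a $\mathsf{CU}$ formula $\Phi^*$ that has a finite model iff $\Phi$ does. Its only free variables are $g,e$, its only quantifiers are $\forall x$ and $\exists X$, and its terms have the form $x$, $g(x)$ or $e(x)$.*

*Proof.* First replace each $\exists x\,\varphi$ by the equivalent $\exists f\forall x'\,\varphi[f(x')/x]$, with $f,x'$ fresh. Then take a set variable $M_f$ for each $f$, and put
$$(\exists f\varphi)^*:=\exists M_f(\mathrm{Tot}(M_f)\land\varphi^*).$$
A literal containing function variables has the form $L(f(x))$, where $L(y)$ is a shorter literal. Put
$$L(f(x))^*:=\exists Z\Big(Z(g(x))\land\forall y\big(\neg Z(y)\lor(M_f(y)\land L(y)^*)\lor(\neg M_f(y)\land Z(e(y)))\big)\Big).$$
If $M_f$ is total, this says that $L(y)^*$ holds at $y=\widehat{M_f}(x)$. The translation leaves other literals unchanged and commutes with the other operators.

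Thus, in a finite structure $(B,g,e)$, the formula $\Phi^*$ says that $\Phi$ holds in $B$ when the function quantifiers range over coded functions only. These quantifiers are existential, so $\Phi^*$ implies $\Phi$.

Conversely, let $\Phi$ hold in $A=\mathbb Z/n\mathbb Z$. On $B=A\times A$ define
$$h(a,a')=a,\qquad g(a,a')=(a,a),\qquad e(a,a')=(a+1,a').$$
For any $f:A\to A$, the set $M=\{(f(a),a)\mid a\in A\}$ is total and $\widehat M(a,a')=(f(a),a)$. So $h\circ\widehat M=f\circ h$. The proof of Lemma 6 for $h$ can therefore lift every function to a coded function. This gives $(B,g,e)\models\Phi^*$. ∎

Next we remove free element variables from subformulas. Write $\mathsf CU\,\psi$ for $\forall x\exists U(U(x)\land\psi)$, where $x$ is not free in $\psi$. It says that the sets satisfying $\psi$ cover the universe. *Core formulas* are given by
$$\psi::=\forall y\,\alpha(y)\mid\psi\land\psi\mid\psi\lor\psi\mid\exists X\psi\mid\mathsf CU\,\psi,$$
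where $\alpha$ is quantifier-free, uses only the functions $g,e$, and has no element variable other than $y$.

**Lemma 15.** *The formula $\Phi^*$ is equivalent to a core formula computable in polynomial time.*

*Proof.* Take a set variable $U_x$ for each element variable $x$. Obtain $\varphi^\circ$ from $\varphi$ by replacing each literal $L(x)$ by $\forall y(\neg U_x(y)\lor L(y))$, and each original quantifier $\forall x$ by $\mathsf CU_x$.

By induction, $\varphi^\circ$ stays true when a free $U_x$ shrinks, and $\varphi^\circ$ is equivalent to $\varphi$ when $U_x=\{x\}$ for all free $x$. In the case of $\forall x$, the first property allows the witness $U_x\ni x$ to be shrunk to $\{x\}$. ∎

A structure with functions $g,e$ is *rooted* if it has a distinguished element $a_0$ that generates it. Put $a\cdot0=g(a)$ and $a\cdot1=e(a)$. The *unfolding* of the structure labels each $w\in\{0,1\}^*$ by the set variables that contain $a_0\cdot w$. The regular trees are exactly the unfoldings of finite rooted structures.

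Suppose finite rooted structures $\mathfrak A_1,\dots,\mathfrak A_n$, with roots $a_1,\dots,a_n$, have the same unfolding $T$. Their *product* has the elements $(a_1\cdot w,\dots,a_n\cdot w)$, labelled by $T(w)$, with $g,e$ acting coordinatewise. It is finite and rooted, it unfolds to $T$, and the coordinate maps are projections.

**Lemma 16.** *From a core formula $\psi$ one can compute a parity automaton $\mathcal A_\psi$ that accepts a regular tree $T$ iff $T$ is the unfolding of a finite rooted model of $\psi$.*

*Proof.* By induction on $\psi$, with trees labelled by any fixed finite collection of set variables that includes the free ones.

- A formula $\forall y\,\alpha(y)$ holds in a rooted structure iff it holds in the unfolding, where $g,e$ are the two successors. The latter condition is MSO-definable.
- For $\lor$, take the union of the two languages.
- For $\land$, take the intersection. If $T$ is the unfolding of a model of each conjunct, their product satisfies both by Lemma 6.
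- For $\exists X\psi$, accept $T$ iff $\mathcal A_\psi$ accepts some $(T,X)$. By Theorem 3(b), $X$ can be chosen regular, so the induction hypothesis applies.
- For $\mathsf CU\,\psi$, apply Theorem 10 to $\mathcal A_\psi$.

We check the last case. Let $T$ be the unfolding of a finite rooted model of $\mathsf CU\,\psi$. Finitely many sets satisfying $\psi$ cover this model. Their preimages in $T$ are regular, are accepted by $\mathcal A_\psi$, and cover all nodes.

Conversely, let $T$ be covered by accepted sets $U_1,\dots,U_n$. For this fixed $n$, their existence is an MSO statement, so by Theorem 3(b) we may take them regular. By induction, each $(T,U_j)$ is the unfolding of a finite rooted model $(\mathfrak A_j,U'_j)$ of $\psi$.

Let $\mathfrak B$ be the product of $\mathfrak A_1,\dots,\mathfrak A_n$. By Lemma 6, the preimage of each $U'_j$ satisfies $\psi$ in $\mathfrak B$. The element of $\mathfrak B$ reached by $w$ lies in this preimage whenever $w\in U_j$. So the preimages cover $\mathfrak B$, and $\mathfrak B\models\mathsf CU\,\psi$. ∎

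*Proof of Theorem 8.* Lemmas 14 and 15 turn the given sentence into a core formula $\psi$ without free set variables. Core formulas have no existential quantifiers over elements or functions, so they are preserved under substructures. Hence $\psi$ has a finite model iff it has a finite rooted model. By Lemma 16, this holds iff $\mathcal A_\psi$ accepts the unlabelled tree, which is decidable.

Each inductive step in Lemma 16 costs a fixed number of exponentials. The total time is therefore a tower of height linear in $|\psi|$. ∎

**Remark 17.** The same translation handles unrestricted satisfiability, without Section 5. In $\Phi^*$, replace $\mathrm{Tot}$ by the MSO definition of totality, and put $g(w)=w0$ and $e(w)=w1$. If the binary tree satisfies the result, then $\Phi$ has a countable model, as before.

Conversely, let $A$ be a countable model, and let $\nu:\mathbb N\to A$ take each value infinitely often. Put $h(w)=\nu(i)$, where $i$ is the number of trailing $1$s of $w$. Then $f$ lifts to the function coded by $1^*\cup\{w01^i\mid\nu(i)=f(h(w))\}$. By Theorem 3(a) and Lemma 7, satisfiability of $\mathsf{DB}$ is decidable over both kinds of models. Together with Corollary 9, this lets us decide whether a satisfiable formula has only infinite models.

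We have not built on the tableau of Joshi and Padmanabha (2025), because its blocking condition appears too coarse. Let $\gamma(x,y)$ say, using unary predicates as binary digits, that $x$ carries a number $i<7$ and $y$ carries $i+1$. Then $\Diamond\forall x(\exists y\Box\gamma(x,y)\land\Diamond\top)$ is unsatisfiable. Yet all witnesses can have the same atom, so their skolem-forest may stop after three nodes, before any clash appears.

## 7 Lower bounds

Satisfiability of first-order logic over finite non-empty words, with order and unary predicates, is Tower-hard (Stockmeyer 1974; see Schmitz 2016).

**Lemma 18.** *Finite satisfiability of $\mathsf{CU}$ is Tower-hard.*

*Proof.* Let $\varphi$ be a sentence about words, in negation normal form, whose literals are $P(x)$, $\neg P(x)$, $x<y$ and $x\le y$. In a finite structure satisfying $\mathrm{Tot}(M)\land\neg M(c)$, let $c_i=e^i(c)$, and let $n$ be least with $c_n\in M$. The elements $c_0,\dots,c_n$ are distinct. We regard $c_0,\dots,c_{n-1}$ as the positions of a word, and every word arises in this way.

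Define $\varphi'$ by keeping unary literals and connectives, and putting
$$\begin{aligned}
(x<y)'&:=N_M(y,x),\qquad\qquad (x\le y)':=N_M(e(y),x),\\
(\forall x\,\psi)'&:=\forall x\big(N_M(c,x)\lor M(x)\lor\psi'\big),\\
(\exists x\,\psi)'&:=\exists Z\Big(Z(c)\land\forall x\big(\neg Z(x)\lor(\neg M(x)\land(\psi'\lor Z(e(x))))\big)\Big).
\end{aligned}$$
The first three clauses are correct on positions by the meaning of $N_M$. For the last, if $\psi'$ holds at a position $c_j$, take $Z=\{c_0,\dots,c_j\}$. If it holds at no position, any $Z$ would have to contain $c_n\in M$, which is forbidden.

So $\varphi$ is satisfiable iff the existential closure of $\mathrm{Tot}(M)\land\neg M(c)\land\varphi'$ has a finite model. ∎

The next lemma shows that the bundled fragments already contain the whole finite satisfiability problem of $\mathsf{CU}$. It uses the device of Liu et al. (2023) for making a predicate uniform across later worlds.

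**Lemma 19.** *Finite satisfiability of $\mathsf{CU}$ reduces in polynomial time to finite satisfiability of $\exists\Box+\Box\exists$ over increasing domains, and of $\Box\exists$ over constant domains.*

*Proof.* Start from $\Phi^*$. For $f\in\{g,e\}$, replace each literal $L(f(x))$ by $\forall y(\neg S_f(x,y)\lor L(y))$. Bring the result into prenex form $Q_1\cdots Q_k\,\mu$, with $k\ge1$, where each $Q_i$ is $\forall x_i$ or $\exists X_i$. The predicates $S_f$ occur only negatively, and the sentence is equivalent to $\Phi^*$ when each $S_f$ is the graph of $f$. Put $\beta_k=\mu$ and
$$\beta_{i-1}=\begin{cases}\Diamond\forall x_i\,\beta_i&\text{if }Q_i=\forall x_i,\\ \Diamond\forall y\big((\Box^{k-i}X_i(y)\lor\Box^{k-i}\neg X_i(y))\land\beta_i\big)&\text{if }Q_i=\exists X_i,\end{cases}$$
with $y$ fresh. The two target formulas are
$$\theta=\Diamond\forall x\Big(\beta_0\land\bigwedge\nolimits_f\exists y\Box^kS_f(x,y)\Big),\qquad\theta'=\Diamond\forall x\Big(\beta_0\land\bigwedge\nolimits_f\Box\exists y\Box^{k-1}S_f(x,y)\Big).$$

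Let $(A,g,e)$ be a finite model of $\Phi^*$. We build a finite model with constant domain $A$. For $0\le i\le k$, the worlds of level $i$ are the assignments of subsets of $A$ to the set variables among $Q_1,\dots,Q_i$. Each world sees its extensions at the next level, and a root sees the world of level $0$. At level $k$, interpret each $X_i$ by the assignment and each $S_f$ by the graph of $f$.

By downward induction, $\beta_i$ holds at a world of level $i$ iff $Q_{i+1}\cdots Q_k\,\mu$ holds under its assignment. Hence $\theta$ and $\theta'$ hold at the root.

Conversely, take a finite increasing domain model of $\theta$, or a finite constant domain model of $\theta'$. Let $w_0$ witness the outer diamond, let $w_1$ witness the diamond of $\beta_0$ at $w_0$, and put $A=\delta(w_0)$. In both cases there are $g,e:A\to A$ such that $w_1\models\Box^{k-1}S_f(a,f(a))$ for all $a\in A$ and $f\in\{g,e\}$.

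We evaluate the prefix in $(A,g,e)$ while building a path $w_1\to\dots\to w_k$. At stage $i$, the world $w_i$ witnesses the diamond of $\beta_{i-1}$. If $Q_i=\forall x_i$, then $\beta_i$ holds at $w_i$ for every value in $A\subseteq\delta(w_i)$. If $Q_i=\exists X_i$, then $\beta_i$ holds at $w_i$, and we choose the set $\{a\in A\mid w_i\models\Box^{k-i}X_i(a)\}$.

At $w_k$ the formula $\mu$ holds, each $X_i$ agrees on $A$ with the chosen set, and $S_f$ contains the graph of $f$. Since $S_f$ occurs only negatively, $\mu$ holds in $(A,g,e)$ with these choices. So $(A,g,e)\models\Phi^*$. ∎

The undecidable cases follow the pattern identified by Liu et al. (2023) for unrestricted satisfiability.

**Lemma 20.** *Finite satisfiability is undecidable for $\exists\Box+\Box\forall$ and $\forall\Box+\exists\Box+\Box\exists$ over increasing domains, and for $\forall\Box$ and $\Box\forall$ over constant domains.*

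*Proof.* Finite satisfiability is undecidable for relational equality-free sentences $\forall x\exists y\forall z\,\mu$ with $\mu$ quantifier-free (Börger, Grädel, and Gurevich 2001, Section 3.1). Let $S$ be a new predicate and put $\eta:=S(x,y)\to\mu$. The given sentence has a finite model iff $\xi:=\forall x\exists y\,S(x,y)\land\forall x\forall y\forall z\,\eta$ does. The following formulas belong to the first three fragments, respectively:
$$\begin{aligned}
&\Diamond^3\top\land\Box\forall x\exists y\Box\Box S(x,y)\land\Box\forall x\Box\forall y\Box\forall z\,\eta,\\
&\Diamond\forall x\big(\Diamond^2\top\land\exists y\Box\Box S(x,y)\land\forall y\Box\forall z\Box\eta\big),\\
&\Diamond^3\top\land\Box\forall x\Box\exists y\Diamond S(x,y)\land\forall x\Box\forall y\Box(\Diamond S(x,y)\to\Box S(x,y))\land\forall x\Box\forall y\Box\forall z\Box\eta .
\end{aligned}$$
A chain of four worlds, each carrying the same finite model of $\xi$, satisfies all three.

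Conversely, each formula provides a path $w_0\to w_1\to w_2\to w_3$ such that the interpretation at $w_3$, restricted to $\delta(w_1)$, satisfies $\xi$. For the third formula this uses constant domains, and the fact that all successors of $w_2$ agree on $S$.

Finally, $\forall x\Box$ and $\Box\forall x$ are equivalent over constant domains, which settles the fourth fragment. ∎

**Theorem 21.** *For every $B\subseteq\{\forall\Box,\exists\Box,\Box\forall,\Box\exists\}$, finite satisfiability of the bundled fragment $B$, over increasing and over constant domain models, is as stated in Figure 1.*

*Proof.* The highlighted rows follow from Corollary 9 and Lemmas 18 and 19. The fragments $\forall\Box+\exists\Box$ and $\forall\Box+\Box\forall+\Box\exists$ over increasing domains, and $\exists\Box$ over constant domains, are decidable and have the finite model property (Liu et al. 2023). Every remaining $B$ contains one of the fragments of Lemma 20 for the same kind of domain. ∎

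## 8 Conclusion

We have classified finite satisfiability for all combinations of the four basic bundles, over increasing and over constant domains. In the three decidable cases without the finite model property, the problem is Tower-complete. Its combinatorial content is the question of whether a regular tree is a finite union of sets accepted by a given automaton.

Several questions remain. Our procedure spends a fixed number of exponentials on each quantifier $\mathsf C$, and the exact complexity at each fixed modal depth is open. We have also left frame conditions aside. Finally, Theorem 10 uses regularity both for the Ramsey argument and for closing threads into cycles. It would be interesting to know whether coverability stays decidable on larger classes of trees, such as those generated by pushdown automata.

## References

Ajtai, M.; Fagin, R.; and Stockmeyer, L. 2000. The closure of monadic NP. *J. Comput. Syst. Sci.* 60(3):660–716.

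Bednarczyk, B., and Swoboda, M. 2026. Towards finite satisfiability of PDL with loops. arXiv:2610.15632.

Bertrand, N.; Dewaskar, M.; Genest, B.; Gimbert, H.; and Godbole, A. 2019. Controlling a population. *Logical Methods in Computer Science* 15(3).

Bojańczyk, M. 2002. Two-way alternating automata and finite models. In *ICALP 2002*.

Bojańczyk, M. 2004. A bounding quantifier. In *CSL 2004*.

Börger, E.; Grädel, E.; and Gurevich, Y. 2001. *The Classical Decision Problem*. Springer.

Graham, R. L., and Rothschild, B. L. 1971. Ramsey's theorem for $n$-parameter sets. *Trans. Amer. Math. Soc.* 159:257–292.

Gutiérrez-Basulto, V.; Gutowski, A.; Ibáñez-García, Y.; and Murlak, F. 2022. Finite entailment of UCRPQs over $\mathcal{ALC}$ ontologies. In *KR 2022*. arXiv:2204.14261.

Hazard, E., and Kuperberg, D. 2023. Explorable automata. In *CSL 2023*.

Joshi, V., and Padmanabha, A. 2025. A decidable bundled fragment of first-order modal logic without finite model property. arXiv:2506.01421.

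Kripke, S. A. 1962. The undecidability of monadic modal quantification theory. *Mathematical Logic Quarterly* 8(2):113–116.

Liu, M.; Padmanabha, A.; Ramanujam, R.; and Wang, Y. 2023. Are bundles good deals for first-order modal logic? *Information and Computation* 105062.

Padmanabha, A.; Ramanujam, R.; and Wang, Y. 2018. Bundled fragments of first-order modal logic: (un)decidability. In *FSTTCS 2018*, 43:1–43:20.

Rabin, M. O. 1969. Decidability of second-order theories and automata on infinite trees. *Trans. Amer. Math. Soc.* 141:1–35.

Schmitz, S. 2016. Complexity hierarchies beyond Elementary. *ACM Trans. Comput. Theory* 8(1).

Stockmeyer, L. 1974. *The Complexity of Decision Problems in Automata Theory and Logic*. Ph.D. thesis, MIT.

Thomas, W. 1997. Languages, automata, and logic. In *Handbook of Formal Languages*, volume 3, 389–455. Springer.

Wang, Y. 2017. A new modal framework for epistemic logic. In *TARK 2017*, 515–534.

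Wolter, F., and Zakharyaschev, M. 2001. Decidable fragments of first-order modal logics. *J. Symb. Log.* 66(3):1415–1438.

Zielonka, W. 1998. Infinite games on finitely coloured graphs with applications to automata on infinite trees. *Theor. Comput. Sci.* 200:135–183.
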